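# On the Optimal Speedup of Meta Reinforcement Learning with Personalized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized meta-reinforcement learning (Meta-RL), each of $N$ tasks learns its own policy, and the tasks exchange Q-tables instead of trajectories. This paper determines how much tasks with conflicting rewards can gain from such an exchange, in the tabular large-sample setting. Suppose that the tasks share their dynamics and each may upload $B$ bits per state-action pair. For every reward family and fixed discount factor, the optimal speedup in sample complexity is $\min\{N,NB/\kappa\}$ up to logarithms. The *conflict dimension* $\kappa$ is given by the Kolmogorov widths of the closure of the family under maxima. When the rewards are linear in $d$ well-spread task parameters, the speedup is $\min\{N,BN^{3/d}\}$. In this case our bounds also match in the horizon and in the cost of differing dynamics. Personalization is therefore essentially free for up to three parameters, and has a polynomial cost from four on. The upper bounds use two rounds of communication, and the lower bounds hold for all interactive protocols.

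## I. Introduction

Reinforcement learning (RL) needs many samples, and Meta-RL tries to divide this cost among related tasks [2], [3]. The difficulty is that tasks disagree. An update that helps a robot run forward hurts one that must run backward. This is known as gradient conflict [4].

Wang et al. [1] proposed to handle the conflict by personalization. In their pMeta-RL algorithm, every task keeps its own Q-table, a penalty pulls it toward a meta Q-table, and no trajectories are shared. Their analysis concerns the stationarity of the meta-table and its distance to the personalized tables. It leaves open the question behind the proposal:

*If distinct tasks exchange only a few tables, how much faster can each learn its own optimal policy?*

Later work treats two extremes. Tasks with similar solutions can obtain an $N$-fold speedup by exchanging parameters [11], [12]. Tasks with arbitrary rewards can obtain it by pooling all their transitions [14]. We determine the trade-off between these extremes, for rewards that may differ by a constant amount.

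### A. Main Contributions

First, we identify the measure of conflict that governs collaboration. For every reward family and fixed discount factor, about $\kappa$ tables per task are necessary and sufficient for an $N$-fold speedup. With fewer tables, the speedup falls in proportion (Theorem 1). The quantity $\kappa$ ignores whether tasks point in opposite directions. It counts the independent directions in which their optimal values can vary.

Second, we find the minimax rate for parametric families (Theorem 2). Let $H$ be the effective horizon, $n$ the number of samples per task and state-action pair, and $\sigma$ the diversity of the transitions. For rewards linear in $d$ parameters, the optimal mean squared loss of return is

$$\tilde\Theta\left(\frac{H^3}{n\min\{N,\,BN^{3/d}\}}+\min\Big\{\sigma^2H^4,\frac{H^3}{n}\Big\}\right).$$

For Lipschitz rewards, $2/d$ replaces $3/d$. A polynomial-time algorithm attains both rates.

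Finally, we show that the uploaded tables also accelerate tasks that took no part in training (Corollary 1).

## II. Related Works

### A. Meta Reinforcement Learning

MAML [2] learns an initialization, and PEARL [3] learns a task representation. The method of [1] couples the tasks by a proximal penalty, as pFedMe [5] does in supervised learning. We keep the setting of [1], but use the shared information as a control variate. Differences between rewards then cause no error floor.

### B. Multi-task Reinforcement Learning

Linear reward families underlie successor features [6] and multi-objective RL, where convexity of the optimal value in the weights is classical [7]. Chen and Zhang [8] give the optimal sample complexity for many rewards when one learner holds all the data.

### C. Federated Reinforcement Learning

Salgia and Chi [9] characterize the sample-communication trade-off for identical tasks, within a class of intermittent-averaging algorithms that does not contain ours. Ziomek et al. [10] prove communication lower bounds for estimating a common value function.

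For personalized linear problems, Zhang and Azizan [11] use one central control variate. They reduce the variance by a factor $\max\{1/N,\delta\}$, where the heterogeneity $\delta$ is constant for distinct tasks. The linear speedup of [12] also requires similar tasks, and that of [13] requires a shared low-dimensional representation of the values. The closest model is that of Woo, Joshi and Chi [14], with shared dynamics and arbitrary rewards. They obtain linear speedup in online regret, but their server collects the transition counts of every episode.

### D. Sources of the Techniques

The total-variance argument comes from [15], recentered Bellman updates from [16], and the leave-one-out argument of Lemma 1 from [17]. Multilevel Monte Carlo for parametric integrals is due to Heinrich and Sindambiwe [18]. Our general algorithm is modeled on the factorization mechanisms of differential privacy [19]. The Fisher information bound for transcripts follows Barnes, Han and Özgür [20]. The exponent $3$ is familiar from the approximation theory of ReLU functions [21], [22], and widths of convex functions are studied in [23]. We prove the discrete width estimates that we need, but do not claim their exponent as new.

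## III. Problem Formulation

### A. Preliminaries

The tasks share a finite state set $\mathcal S$ and a set $\mathcal X$ of at most $D$ state-action pairs. The available actions may depend on the state. They also share an initial distribution $\rho$ and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$.

Task $i$ has a known reward $r_i:\mathcal X\to[0,1]$, an unknown transition kernel $P_i$, and optimal value $V_i$. It holds $n$ independent samples from $P_i(\cdot|x)$ for every $x\in\mathcal X$. The *loss* of its output policy $\hat\pi_i$ is

$$e_i=\rho\big(V_i-V_i^{\hat\pi_i}\big),$$

where $\rho f$ denotes the mean of $f$ under $\rho$. A task that learns alone has minimax squared loss $\tilde\Theta(H^3/n)$ [15]–[17].

### B. Conventional Personalized Meta-RL

The algorithm of [1] communicates through tables with one entry per state-action pair. We keep only a limit on the size of the messages, so our lower bounds cover every way of forming them.

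**Definition 1 (Protocol and risk).** In a *protocol*, the tasks write bits on a public board over any number of rounds. The next speaker is determined by the board and by shared randomness. Each task writes at most $BD$ bits, and then chooses its policy from the board and its own data.

A *reward family* is a compact convex set $\mathcal F\subseteq[0,1]^N$ containing $\mathbf 0$ and $\mathbf 1$. Its minimax risk is

$$\mathcal R(\mathcal F)=\sup_{\mathcal X,\rho,r}\ \inf_{\text{protocol}}\ \sup_{P_1,\dots,P_N}\ \frac1N\sum_{i=1}^N\mathbb E\,e_i^2 .$$

Here $(r_1(x),\dots,r_N(x))\in\mathcal F$ and $\|P_i(\cdot|x)-P_j(\cdot|x)\|_1\le\sigma$ for all $x,i,j$. The *speedup* is $H^3/(n\mathcal R)$.

### C. Towards a Measure of Conflict

The value of a policy, divided by $H$, is an average of rewards, and each task maximizes over policies. Under a common kernel, the vector $(V_i(s)/H)_{i\le N}$ therefore lies in

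$$\mathcal K=\{\max(g_1,\dots,g_N):g_1,\dots,g_N\in\mathcal F\},$$

where the maximum is taken coordinatewise.

**Definition 2 (Conflict dimension).** The Kolmogorov widths of $\mathcal K$ and the conflict dimension of $\mathcal F$ are

$$\delta_m=\min_{\dim E\le m}\ \max_{f\in\mathcal K}\frac{\operatorname{dist}_2(f,E)}{\sqrt N},\qquad \kappa=\max_{0\le m<N}(m+1)\,\delta_m^2 ,$$

where $E$ ranges over linear subspaces of $\mathbb R^N$. We always have $1\le\kappa\le N$.

**Definition 3 (Parametric families).** Let task $i$ have a parameter $w_i\in[0,1]^d$. Consider the vectors $(f(w_i))_{i\le N}$ with $f:[0,1]^d\to[0,1]$.

- $\mathcal F_{\rm Lip}$ uses all $f$ that are 1-Lipschitz in $\ell_\infty$.
- $\mathcal F_{\rm cvx}$ uses those that are also convex.
- $\mathcal F_{\rm lin}$ uses the affine ones.

Thus $\mathcal F_{\rm lin}\subseteq\mathcal F_{\rm cvx}\subseteq\mathcal F_{\rm Lip}$. Fixing such a function for each pair $x$ defines a reward $r_w$ for every $w\in[0,1]^d$.

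## IV. Proposed Algorithms

Put $\iota=\log(2nND)$. The notation $\tilde O$ hides powers of $\iota$. The letters $c$ and $C$ denote small and large positive constants. They are absolute, except that they may depend on $d$ in the parametric case.

### A. Personalized Value Iteration with Shared Backups

Task $j$ splits its data into three batches of $\lfloor n/3\rfloor$ samples per pair, with empirical kernels $\hat P_j^{(1)},\hat P_j^{(2)},\hat P_j^{(3)}$.

**Algorithm 1.**

1. *Pilot.* Task $j$ uploads the optimal value $U_j$ of the MDP $(\hat P_j^{(1)},r_j)$.
2. *Shared backup.* Task $j$ applies $\hat P_j^{(2)}$ to a few linear combinations of the pilots and uploads the resulting tables. From the board, task $i$ forms an estimate $Z_i$ of $P_iU_i$.
3. *Personalization.* Task $i$ acts greedily with respect to the solution of
$$Q=r_i+\gamma Z_i+\gamma\hat P_i^{(3)}\big(\max_aQ(\cdot,a)-U_i\big).\tag{1}$$

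Uploaded numbers are rounded to $O(\iota)$ bits. We give two rules for step 2.

**Factorized rule, for any family.** Replace each vector $(U_j(s))_j$ by a nearest point of $H\mathcal K$ in $\ell_\infty$. Let $A$ be the matrix of Lemma 4, with rows $A_i$, and put $y(s)=A^{-1}(U_j(s))_j$.

Let $b=\min\{N,\lfloor B/(C\iota)\rfloor\}$, and split $\{1,\dots,N\}$ into blocks $J$ with $b\le|J|<2b$. Draw a uniformly random orthonormal basis $o_1,\dots,o_N$ and an independent uniformly random permutation $\varsigma$. For $j\in J$, task $\varsigma(j)$ backs up the functions $\langle o_k,y\rangle$ with $k\in J$. Then

$$Z_i=\sum_J\frac1{|J|}\sum_{j,k\in J}\langle A_i,o_k\rangle\,\hat P^{(2)}_{\varsigma(j)}\langle o_k,y\rangle.\tag{2}$$

**Multilevel rule, for parametric families.** Let $L=\lfloor d^{-1}\log_2N\rfloor$. For $0\le\ell\le L$, level $\ell$ consists of the $m_\ell=2^{\ell d}$ dyadic cells of side $2^{-\ell}$. Let $I_\ell$ be multilinear interpolation from their corners. Level $L+1$ has the $m_{L+1}=N$ one-point cells $\{w_i\}$, and $I_{L+1}$ is the identity. By convention, $I_{-1}$ returns the constant $H$.

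In step 1, the tasks also compute a pilot $U_w$ for the reward $r_w$ at each corner $w$ of level $L$. This takes at most $2^d$ additional pilots per task.

Let $b=\lfloor B/(C\iota^2)\rfloor$. Assign to each cell of level $\ell$ a group of $n_\ell=\min\{N,\lfloor Nb/m_\ell\rfloor\}$ tasks. Doing so cyclically puts each task in at most $b$ groups per level. Every member of a group backs up the pilots at the corners of its cell and of the parent cell, if there is one.

Write $\hat P_J$ for the average of $\hat P^{(2)}_j$ over $j\in J$, and $J_\ell(i)$ for the group of the level-$\ell$ cell containing $w_i$. Then

$$Z_i=H+\sum_{\ell=0}^{L+1}\hat P_{J_\ell(i)}\big[(I_\ell U)(w_i)-(I_{\ell-1}U)(w_i)\big].\tag{3}$$

Rule (2) uploads $O(b)$ tables per task and rule (3) uploads $O(b\iota)$, so both respect the budget. For fixed $d$, the algorithm with rule (3) runs in polynomial time.

### B. Theoretical Analysis

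**Assumption 1.** $n\ge CH^3N\iota$, $\ B\ge C\iota^2$, and $D\ge16N^3$.

The upper bounds do not use the condition on $D$. The lower bounds need only that condition, $n\ge HN\iota$ and $B\ge1$. Put

$$\Delta=\min\{\sigma^2H^4,\ H^3/n\}.$$

The following theorem is proved in Appendix C.

**Theorem 1.** Under Assumption 1, every reward family satisfies

$$c\left[\frac{H^3}{nN}\Big(1+\frac\kappa B\Big)+\Delta\right]\le\mathcal R(\mathcal F)\le\tilde O\left(\frac{H^3}{nN}\Big(1+\frac{H\kappa}B\Big)+\Delta\right).$$

In particular, for $\sigma=0$ and fixed $\gamma$, the optimal speedup is $\tilde\Theta(\min\{N,NB/\kappa\})$.

The two bounds differ by a factor $H$ in one term. For parametric families we remove this factor.

**Assumption 2.** Every cube of side $N^{-1/d}$ contains at most $\omega$ of the parameters $w_i$.

A regular grid has $\omega\le2^d$. Independent draws from a bounded density have $\omega=O(\log N)$ with high probability. Under Assumption 2, our asymptotic notation also hides powers of $\omega$. The next theorem is proved in Appendix D.

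**Theorem 2.** Let Assumptions 1 and 2 hold. Put $\alpha=3$ for $\mathcal F_{\rm lin}$ and $\mathcal F_{\rm cvx}$, and $\alpha=2$ for $\mathcal F_{\rm Lip}$. Then $\kappa=\tilde\Theta(\max\{1,N^{1-\alpha/d}\})$, and

$$\mathcal R(\mathcal F)=\tilde\Theta\left(\frac{H^3}{n\min\{N,\,BN^{\alpha/d}\}}+\Delta\right).\tag{4}$$

The minimax value of the average loss $\frac1N\sum_i\mathbb Ee_i$ has the order of the square root of (4).

**Remark 1.** The threshold $d=3$ comes from the maximum in the Bellman equation. With linear rewards, the value of a fixed policy is affine in $w$, so $d+1$ tables describe it for all tasks. The optimal value has kinks. On a mesh of size $h$, a kink causes an interpolation error of order $h$ on a fraction $h$ of the tasks, hence a variance of order $h^3$. There are $h^{-d}$ cells to serve, and $h^{3-d}$ stays bounded exactly when $d\le3$.

**Remark 2.** Assumption 1 describes a high-accuracy regime. Some condition of this kind is needed, because for $n\ll N$ the raw samples take fewer bits than $N$ tables. The protocols use $\sigma$ only to decide whether to collaborate at all.

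### C. Adaptation to Unseen Tasks

**Corollary 1.** In the setting of Theorem 2 with $\sigma=0$, let a new task have a uniformly random parameter and $n$ samples per pair. By reading the board, and uploading nothing, it attains

$$\mathbb Ee^2=\tilde O\left(\frac{H^3}{n\min\{N,N^{\alpha/d}\}}\right).$$

## V. Examples

The table gives the optimal speedup for shared dynamics and fixed $\gamma$, up to logarithms. The first two rows are tabular analogues of benchmarks used in [1].

| Tasks | $\kappa$ | Speedup |
|---|---|---|
| Run forward or backward | at most $2$ | $N$ |
| Lipschitz in a target velocity or planar goal | $1$ | $N$ |
| Linear in three parameters | $1$ | $N$ |
| Linear in four parameters | $N^{1/4}$ | $\min\{N,BN^{3/4}\}$ |
| Linear in six parameters | $N^{1/2}$ | $\min\{N,BN^{1/2}\}$ |
| Unrestricted rewards | $N$ | $\min\{N,B\}$ |

In the first row, $\mathcal K$ lies in a two-dimensional subspace. The last row follows from Lemma 4(b) with the uniform distribution on $\{0,1\}^N$.

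## VI. Conclusions

Tasks with opposite rewards can help each other as much as identical tasks do. What limits collaboration is the number of directions in which the optimal values vary, and the Bellman maximum can make this number far larger than the dimension of the rewards. Our results assume known rewards and a generative model. We leave open the exact dependence on the horizon for arbitrary families, and the trade-off when each task has few samples.

## Appendix: Proofs of the Main Theorems

In the upper bounds, put $\epsilon=C\sqrt{\iota/n}$ and $\mathcal E=\sigma^2H^4+H^6/n^2$. Assumption 1 gives $H\epsilon\le1$ and $H^6/n^2\le H^3/(nN)$. Write $\operatorname{sd}_{i,x}(g)$ for the standard deviation of $g$ under $P_i(\cdot|x)$.

"With high probability" means with failure probability at most $(2nND)^{-C}$. By a union bound, all failures together add at most $H^2/n^2$ to the risk. Uploads are rounded toward zero with precision $(nN)^{-C}$. This adds at most $1/n$ to the errors of $U_i$ and $Z_i$, which the bounds below absorb.

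### A. Some Useful Results

**Proposition 1.** Let $g:\mathcal S\to[-H,H]$ be independent of the second batches. With high probability,

$$|(\hat P_J-P_i)g|(x)\le\epsilon|J|^{-1/2}\operatorname{sd}_{i,x}(g)+CH(\epsilon^2+\sigma).$$

This follows from Bernstein's inequality. The bias is at most $\sigma H$, each sample has variance at most $\operatorname{sd}_{i,x}(g)^2+4\sigma H^2$, and $2\epsilon\sqrt\sigma\le\epsilon^2+\sigma$.

**Proposition 2.** Each of the following holds with high probability.

(a) ([24] and polarization.) If $\Pi$ is a uniformly random rank-$q$ orthogonal projection of $\mathbb R^N$ and $u,v$ are fixed, then

$$\big|\langle u,\Pi v\rangle-\tfrac qN\langle u,v\rangle\big|\le C\iota\tfrac{\sqrt q}{N}\|u\|_2\|v\|_2.$$

(b) ([25].) If $|t_{jk}|\le T$ and $\varsigma$ is a uniformly random permutation, then $\sum_{j\le N}t_{j\varsigma(j)}$ is within $CT\sqrt{N\iota}$ of its mean.

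**Proposition 3** ([26, proof of Theorem 5.1.1]). Independent positive semidefinite $m\times m$ matrices $X_t$ with $\|X_t\|\le R$ satisfy

$$\mathbb E\operatorname{tr}\exp\Big(\frac1R\sum_tX_t\Big)\le m\exp\Big(\frac{e-1}R\Big\|\sum_t\mathbb EX_t\Big\|\Big).$$

### B. Some Important Lemmas

**Lemma 1.** Consider an MDP with any real reward, optimal value $W$, and $\Lambda=\|W\|_\infty$. Let $\hat W$ and $\hat\pi$ be optimal when its kernel is replaced by the empirical kernel of one independent batch. With high probability,

$$\|\hat W-W\|_\infty\le H\epsilon\Lambda,\qquad\|W-W^{\hat\pi}\|_\infty\le6H\epsilon\Lambda.$$

Replacing $P_j$ by $P_i$ changes the optimal value of a $[0,1]$-valued reward by at most $\sigma H^2$. Hence every pilot is within

$$\epsilon_0=CH^2(\epsilon+\sigma)$$

of the optimal value of its reward under any of the kernels $P_i$. The projection in the factorized rule at most doubles this error, which we absorb in $C$.

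Call $F$ a *slack* for task $i$ if $Y=V_i+F$ satisfies $Y(s)\ge r_i(s,a)+\gamma P_iY(s,a)$ at all pairs. Slacks are nonnegative, by monotonicity of the Bellman operator. One example is $H-V_i$.

**Lemma 2.** Let a deterministic stationary policy in task $i$ have loss $e$ and discounted occupancy measure $\nu$, of total mass $H$. Every slack $F$ satisfies

$$\sum_x\nu(x)\operatorname{sd}_{i,x}(F)^2\le4\|F\|_\infty(\rho F+e).$$

**Lemma 3.** Suppose that $\|U_i-V_i\|_\infty\le\epsilon_0$ and

$$|Z_i-P_iU_i|(x)\le\zeta+\sum_{k=1}^{q}\beta_k\operatorname{sd}_{i,x}(F_k)\quad\text{for all }x,$$

where $q=O(\iota)$, $0\le\beta_k\le\epsilon$, and the $F_k$ are slacks bounded by $2H$. With high probability, the policy given by (1) satisfies

$$e_i^2=\tilde O\Big(H\sum_k\beta_k^2\|F_k\|_\infty\,\rho F_k+H^2\zeta^2+\mathcal E\Big).$$

Terms of $\zeta$ of size $\tilde O(H\epsilon^2+H\sigma+\epsilon\epsilon_0)$ contribute only $\tilde O(\mathcal E)$. We call them *negligible*.

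For a distribution $\mu$ on $\mathcal K$, let $\lambda_1(\mu)\ge\dots\ge\lambda_N(\mu)$ be the eigenvalues of $\mathbb E_\mu ff^\top$.

**Lemma 4.** (a) Some invertible matrix $A$ satisfies $\|A^{-1}f\|_2\le1$ for all $f\in\mathcal K$, and $\frac1N\sum_i\|A_i\|_2^2\le C\kappa\iota^2$.

(b) The quantity $\kappa'=\max_{\mu,m}m^2\lambda_m(\mu)/N$ satisfies $\kappa'/4\le\kappa\le6\kappa'$.

**Lemma 5.** Let Assumption 2 hold, let $f$ be convex and 1-Lipschitz, and let $h=2^{-\ell}$ with $0\le\ell\le L$. Then $0\le I_\ell f-f\le h$, and

$$\int_{[0,1]^d}(I_\ell f-f)\le2dh^2,\qquad\frac1N\sum_i(I_\ell f-f)(w_i)\le C\omega h^2.$$

**Lemma 6.** Under Assumption 2, each parametric family admits $\mu$ and $m\ge cN/\omega$ with $\lambda_m(\mu)\ge cN^{-\alpha/d}$.

**Lemma 7.** Let $n\ge HN\iota$, $B\ge1$ and $D\ge16N^3$. Suppose that $\lambda=\lambda_m(\mu)$ satisfies $m^2\lambda\ge N$, and put

$$\Gamma^2=\frac{H^3}{nN}\cdot\frac{m^2\lambda}{N\min\{B,m\}}.$$

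Then $\mathcal R(\mathcal F)\ge c\Gamma^2$, even for $\sigma=0$. The minimax average loss is at least $c(m/N)\Gamma$. It is at least $c\Gamma$ when $\mu$ is the point mass at $\mathbf 1$.

### C. Proof of Theorem 1

*Upper bound.* Let $\Pi_J$ project onto the span of $\{o_k:k\in J\}$. For $j\in J$, define

$$G_{ij}=\frac{\langle A_i,\Pi_Jy\rangle}{|J|}-\frac{U_i}N .$$

Since $\langle A_i,y\rangle=U_i$, we have $\sum_jG_{ij}=0$. Since $\|y(s)\|_2\le H$, Proposition 2(a) gives

$$\|G_{ij}\|_\infty\le T_i:=\frac{C\iota H\|A_i\|_2}{N\sqrt b}.$$

By (2),

$$Z_i-P_iU_i=(\hat P_{\{1,\dots,N\}}-P_i)U_i+\sum_j\big(\hat P^{(2)}_{\varsigma(j)}-P_{\varsigma(j)}\big)G_{ij}+\sum_j\big(P_{\varsigma(j)}-P_i\big)G_{ij}.$$

We bound the absolute values of the three terms.

- By Proposition 1, the first is at most $\epsilon N^{-1/2}\operatorname{sd}_{i,x}(H-V_i)$ plus negligible terms.
- By Hoeffding's inequality, the second is at most $CT_i\sqrt N\epsilon$.
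- The third has mean zero over $\varsigma$, because $\sum_jG_{ij}=0$. By Proposition 2(b), it is at most $C\sigma T_i\sqrt{N\iota}$.

Lemmas 3 and 4(a) now give

$$\frac1N\sum_i\mathbb Ee_i^2=\tilde O\Big(\frac{H^3}{nN}+\frac{H^4\kappa}{Nb}\Big(\frac1n+\sigma^2\Big)+\mathcal E\Big).$$

If $b=N$, then $G_{ij}=0$ and the middle term is absent. Otherwise $1/b=\tilde O(1/B)$. Since $\kappa\le N$, this proves the upper bound with $\sigma^2H^4$ in place of $\Delta$.

If $\sigma^2H^4>H^3/n$, each task instead works alone, with $Z_i=\hat P_i^{(2)}U_i$. The same argument with $N=1$ and $\sigma=0$ gives risk $\tilde O(H^3/n)$.

*Lower bound.* For the point mass at $\mathbf 1$ we have $\lambda_1=N$, so $\kappa'\ge1$ and Lemma 7 gives $cH^3/(nN)$. Applied to a maximizer in Lemma 4(b), it gives $cH^3\kappa/(nNB)$.

For the term $\Delta$, use the MDP from the proof of Lemma 7 with one decision state and the single label $f=\mathbf 1$. In task $i$, let the unknown sign be positive with probability $(1+\theta_i)/2$. The $\theta_i$ are independent and uniform on $\{\pm\eta\}$, where $\eta=c\min\{\sigma H,\sqrt{H/n}\}$.

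The kernels differ by at most $2\eta/H\le\sigma$. The data of the other tasks are independent of $\theta_i$. The two possible laws of the data of task $i$ have Kullback–Leibler divergence at most $Cn\eta^2/H\le1/2$. By Pinsker's inequality, task $i$ takes the wrong action with probability at least $1/4$. That action loses at least $H\eta/12$, so $\mathbb Ee_i\ge c\sqrt\Delta$.

The maximum of the three lower bounds is at least a third of their sum. ∎

### D. Proof of Theorem 2 and Corollary 1

*Upper bound.* Let $V^{(i)}_w$ be the optimal value of $r_w$ under $P_i$. It is $H$-Lipschitz in $w$, and convex in $w$ when $\alpha=3$. For $-1\le\ell\le L+1$, define

$$F_{i,\ell}=(I_\ell V^{(i)})(w_i)-V_i+Ht_\ell ,$$

where $t_\ell=2^{-\ell}$ if $\alpha=2$ and $0\le\ell\le L$, and $t_\ell=0$ otherwise.

The main observation is that these interpolation errors are slacks. This is clear for $F_{i,-1}=H-V_i$ and $F_{i,L+1}=0$. At the other levels, the interpolation weights are nonnegative and sum to one. Averaging the Bellman inequalities of the corners shows that $Y=V_i+F_{i,\ell}$ satisfies

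$$Y\ge(I_\ell r)(w_i)+t_\ell+\gamma P_iY\ge r_i+\gamma P_iY.$$

The last step is Jensen's inequality if $\alpha=3$, and the Lipschitz property if $\alpha=2$.

We have $\|F_{i,\ell}\|_\infty\le2H\min\{1,2^{-\ell}\}$, and moreover

$$\frac1N\sum_i\|F_{i,\ell}\|_\infty\,\rho F_{i,\ell}\le C\omega H^22^{-\alpha\ell}+4\sigma H^3.\tag{5}$$

For $\alpha=2$, and for $\ell\in\{-1,L+1\}$, this is immediate. In the remaining cases, apply Lemma 5 to $f(w)=\rho V_w^{(1)}/H$, using $\rho F_{i,\ell}\le H(I_\ell f-f)(w_i)+2\sigma H^2$.

The brackets in (3) sum to $U_i-H$. Each takes values in $[-H,H]$. Up to an additive constant, the $\ell$-th bracket is within $2\epsilon_0$ of $F_{i,\ell}-F_{i,\ell-1}$. We apply Proposition 1 to each level separately, so no independence between levels is needed. Up to negligible terms,

$$|Z_i-P_iU_i|(x)\le\sum_{\ell=0}^{L+1}\frac{\epsilon}{\sqrt{n_\ell}}\big[\operatorname{sd}_{i,x}(F_{i,\ell})+\operatorname{sd}_{i,x}(F_{i,\ell-1})\big].$$

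Now use Lemma 3, the bound (5), and $1/n_\ell\le1/N+2^{\ell d+1}/(Nb)$. The last term of (5) contributes $\tilde O(\sigma H^4/n)=\tilde O(\mathcal E)$. Hence

$$\frac1N\sum_i\mathbb Ee_i^2=\tilde O\Big(\frac{H^3}{nN}\sum_{\ell=0}^{L+1}2^{-\alpha\ell}\Big(1+\frac{2^{\ell d}}b\Big)+\mathcal E\Big)=\tilde O\Big(\frac{H^3}{nN}\Big(1+\frac{N^{1-\alpha/d}}B\Big)+\mathcal E\Big).$$

Working alone when $\sigma^2H^4>H^3/n$ gives the upper bound in (4). The Cauchy–Schwarz inequality gives the upper bound on the average loss.

*Conflict dimension.* The families $\mathcal F_{\rm cvx}$ and $\mathcal F_{\rm Lip}$ are closed under maxima. The range of $I_\ell$ has dimension at most $2^{(\ell+1)d}$. By the Lipschitz property or by Lemma 5, its mean squared error on $\mathcal K$ is at most $C\omega2^{-\alpha\ell}$. Therefore $\delta_m^2\le C\omega(m+1)^{-\alpha/d}$ for $m<N$, which bounds $\kappa$ from above. Lemmas 4(b) and 6 give $\kappa\ge c\,\omega^{-2}N^{1-\alpha/d}$.

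*Lower bound.* The lower bound in (4) now follows from Theorem 1. For the average loss, combine the bound $c\sqrt\Delta$ of Appendix C with Lemma 7, applied to the point mass at $\mathbf 1$ and to the distribution of Lemma 6. If the latter has $m^2\lambda_m<N$, then $N^{1-\alpha/d}\le C\omega^2$ and the point mass already suffices.

*Corollary 1.* The new task computes its own pilot and uses (3), with itself as the only member of the last group. The proof above applies with $n_{L+1}=1$. In (5), the average over tasks is replaced by an integral, which Lemma 5 also bounds. The last level contributes $\tilde O(H^32^{-\alpha L}/n)=\tilde O(H^3N^{-\alpha/d}/n)$. ∎

### E. Proofs of the Important Lemmas

#### 1) Proof of Lemma 1

Write $P$ and $\hat P$ for the true and empirical kernels. By contraction and Hoeffding's inequality,

$$\|\hat W-W\|_\infty\le H\|(\hat P-P)W\|_\infty\le H\epsilon\Lambda.$$

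In particular, $\|\hat W\|_\infty\le2\Lambda$.

Fix a state $s$. Let $\hat W^{u}$ be the fixed point of the empirical Bellman operator with its value at $s$ pinned to $u$. This vector is independent of the samples drawn at $s$. It is 1-Lipschitz in $u$, and equals $\hat W$ at $u=\hat W(s)$.

Apply Hoeffding's inequality to $\hat W^u$ for all $u$ in a grid of mesh $\Lambda/n$ on $[-2\Lambda,2\Lambda]$. Taking the grid point nearest to $\hat W(s)$ gives

$$|(\hat P-P)\hat W|(s,a)\le3\epsilon\Lambda+2\Lambda/n\le5\epsilon\Lambda.$$

The second claim follows from $\hat W-W^{\hat\pi}=\gamma(\mathrm{Id}-\gamma P^{\hat\pi})^{-1}(\hat P^{\hat\pi}-P^{\hat\pi})\hat W$. ∎

#### 2) Proof of Lemma 2

Let $P$ and $r$ be the transition matrix and reward vector of the policy, and regard $\nu$ as a measure on states. For every $f$ we have $\nu(f-\gamma Pf)=\rho f$.

The gap $g=V_i-r-\gamma PV_i$ is nonnegative, and $\nu g=e$. The slack property gives $F-\gamma PF+g\ge0$. Using $\gamma\,\nu(PF^2)\le\nu(F^2)$, we obtain

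$$\gamma\,\nu\big(PF^2-(PF)^2\big)\le\nu\big(F^2-\gamma^2(PF)^2\big)\le2\|F\|_\infty\,\nu(F-\gamma PF+g).$$

The right side equals $2\|F\|_\infty(\rho F+e)$, and $\gamma\ge1/2$. ∎

#### 3) Proof of Lemma 3

Subtracting $U_i$ from (1) shows that $\hat\pi_i$ is optimal for the kernel $\hat P_i^{(3)}$ and the reward $r_i+\gamma Z_i-U_i$. This reward is independent of the third batch.

Put $\xi=\gamma(Z_i-P_iU_i)$. Under $P_i$ and this reward, a policy $\pi$ has value

$$W^\pi=V_i^\pi-U_i+(\mathrm{Id}-\gamma P_i^\pi)^{-1}\xi^\pi.$$

The optimal value therefore has norm $\Lambda\le\epsilon_0+H\zeta+2qH^2\epsilon$.

Let $\nu^*$ and $\hat\nu$ be the occupancy measures of an optimal policy of task $i$ and of $\hat\pi_i$. Lemma 1 gives

$$e_i\le\nu^*|\xi|+\hat\nu|\xi|+6H\epsilon\Lambda.$$

By the Cauchy–Schwarz inequality and Lemma 2, each of the first two terms is at most

$$H\zeta+2\sum_k\beta_k\sqrt{H\|F_k\|_\infty(\rho F_k+e_i)}.$$

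The parts involving $e_i$ total at most $CqH\epsilon\sqrt{e_i}\le e_i/2+Cq^2H^2\epsilon^2$. Rearranging and using $H\epsilon\le1$ gives

$$e_i\le C\Big(\sum_k\beta_k\sqrt{H\|F_k\|_\infty\,\rho F_k}+H\zeta+\sigma H^2+q^2H^3\epsilon^2\Big).$$

Squaring proves the lemma. ∎

#### 4) Proof of Lemma 4

(a) Let $q=\lceil\log_2N\rceil$. For $0\le\ell\le q$, let $E_\ell$ be the sum of optimal subspaces for $\delta_1,\delta_2,\delta_4,\dots,\delta_{2^\ell}$, and put $E_{-1}=\{0\}$. Then $E_q=\mathbb R^N$.

The projection $\Pi_\ell$ onto $E_\ell\cap E_{\ell-1}^\perp$ has rank at most $2^\ell$. By the definition of $\kappa$, it satisfies $\|\Pi_\ell f\|_2^2\le2N\kappa2^{-\ell}$ on $\mathcal K$. Both claims hold for

$$A=\sum_{\ell=0}^q\sqrt{2N\kappa(q+1)2^{-\ell}}\;\Pi_\ell .$$

(b) For $k=\lfloor m/2\rfloor$, we have $N\delta_k^2\ge\sum_{j>k}\lambda_j(\mu)\ge(m-k)\lambda_m(\mu)$. This gives $\kappa\ge\kappa'/4$.

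Conversely, fix an integer $t\ge1$, and let $W$ range over matrices with $0\preceq W\preceq\mathrm{Id}$ and $\operatorname{tr}W\le t$. By the minimax theorem,

$$\min_W\max_{f\in\mathcal K}f^\top(\mathrm{Id}-W)f=\max_\mu\sum_{j>t}\lambda_j(\mu)\le N\kappa'/t.$$

The eigenvectors of a minimizer with eigenvalues above $1/2$ span a space of dimension at most $2t-1$. Hence $\delta_{2t-1}^2\le2\kappa'/t$. For $m\ge1$, take $t=\lceil m/2\rceil$ to get $(m+1)\delta_m^2\le6\kappa'$. Finally, $\delta_0^2=1\le\kappa'$. ∎

#### 5) Proof of Lemma 5

The pointwise bounds follow from Jensen's inequality and the Lipschitz property.

In one dimension, the error on an interval is at most $h$ times the increase of the slope across that interval. The slope increases by at most $2$ in total, so the integrated error is at most $2h^2$. In $d$ dimensions, interpolate one coordinate at a time. Each step preserves convexity and the Lipschitz bound in the remaining coordinates, so the integrated error is at most $2dh^2$.

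On a cell, $I_\ell f-f$ is nonnegative and concave in each coordinate separately. A nonnegative concave function on an interval is at most twice its mean. The maximum on the cell is thus at most $2^d$ times the mean. Each cell contains at most $2^d\omega Nh^d$ parameters, and summing over cells gives the last claim. ∎

#### 6) Proof of Lemma 6

Put $h=N^{-1/d}$, and choose a maximal subset of the parameters with pairwise $\ell_\infty$-distances at least $h$. It has $N'\ge N/(2^d\omega)$ elements, which we index by $k$. If $N'\le2(d+1)$, the point mass at $\mathbf 1$ with $m=1$ suffices. Assume otherwise.

*Lipschitz rewards.* Let $f(w)=\max_kz_k(h-\|w-w_k\|_\infty)_+$, with independent fair bits $z_k$. Then $f(w_k)=hz_k$, so $\lambda_{N'}\ge h^2/4$.

*Linear and convex rewards.* Draw $\mathbf a$ from a fixed smooth density $p$ with compact support in $(0,1)^d$. Independently, draw $t$ uniformly from $[0,d]$. The function

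$$f(w)=\frac12+\frac{(\langle\mathbf a,w\rangle-t)_+}{2d}$$

is the maximum of two affine functions with values in $[0,1]$, so it defines an element of $\mathcal K$.

Let $u$ be supported on the chosen indices, with $\sum_ku_k=0$ and $\sum_ku_kw_k=0$. Such vectors form a space of dimension at least $N'/2$. The function

$$\Phi(t)=\sum_ku_k(\langle\mathbf a,w_k\rangle-t)_+$$

vanishes outside $[0,d]$. Its second derivative is a sum of point masses $u_k$ at the points $\langle\mathbf a,w_k\rangle$. Plancherel's identity gives

$$\mathbb E\langle u,f\rangle^2=\frac1{4d^3}\,\mathbb E\!\int\Phi^2=\frac1{8\pi d^3}\int_{\mathbb R}\xi^{-4}\,\mathbb E\Big|\sum_ku_ke^{-\mathrm i\xi\langle\mathbf a,w_k\rangle}\Big|^2d\xi .$$

The inner expectation equals $\sum_{k,l}u_ku_l\,\hat p(\xi(w_k-w_l))$. Here $\hat p(0)=1$ and $|\hat p(z)|\le C\|z\|_\infty^{-d-1}$. By separation,

$$\sum_{l\ne k}|\hat p(\xi(w_k-w_l))|\le C(|\xi|h)^{-d-1}.$$

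For $|\xi|\ge C/h$, the inner expectation is therefore at least $\|u\|_2^2/2$. It follows that $\mathbb E\langle u,f\rangle^2\ge ch^3\|u\|_2^2$. The Courant–Fischer theorem completes the proof. ∎

#### 7) Proof of Lemma 7

*Step 1: features.* By Carathéodory's theorem, we may assume that $\mu$ has at most $2N^2$ atoms. Let $o_1,\dots,o_m$ be orthonormal leading eigenvectors of $\mathbb E_\mu ff^\top$. Define vectors $\phi(f)$ and $u_i$ in $\mathbb R^m$ by

$$\phi_k(f)=\frac{\sqrt\lambda}{\lambda_k(\mu)}\langle o_k,f\rangle,\qquad u_i=\mathbb E_\mu[\phi f_i]=\sqrt\lambda\,\big(o_k(i)\big)_{k\le m}.$$

Then $\mathbb E_\mu\phi\phi^\top\preceq\mathrm{Id}$, $\ \sum_iu_iu_i^\top=\lambda\,\mathrm{Id}$, and $\|u_i\|_2^2\le\lambda$.

Let $q(f)$ be proportional to $1+\|\phi(f)\|_2^2/m$, normalized so that $\mathbb E_\mu q=1$. The normalizing constant lies in $[1,2]$. Put $\mu'=q\mu$ and $\psi=\phi/q$. Then

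$$\|\psi\|_2^2\le m,\qquad\mathbb E_{\mu'}\psi\psi^\top\preceq2\,\mathrm{Id},\qquad\mathbb E_{\mu'}[\psi f_i]=u_i .$$

*Step 2: the MDP.* Fix a smooth odd function $\chi$ with $|\chi|\le1/2$, $\ 0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le1/4$. There are three kinds of states.

- *Terminal states.* For each atom $f=\max(g_1,\dots,g_N)$, the state $(f,+)$ has $N$ self-loops with reward vectors $g_1,\dots,g_N\in\mathcal F$. Its optimal value in task $i$ is $Hf_i$. The state $(f,-)$ is absorbing.
- *Waiting states.* A waiting state has one action and a parameter $\theta\in\mathbb R^m$. It stays in place with probability $\gamma$. Otherwise it draws a label $f\sim\mu'$ and exits to $(f,\pm)$ with probability $\frac12(1\pm\chi(\langle\theta,\psi(f)\rangle))$.
- *Decision states.* Each of $M$ decision states $s$ has two actions. The first leads to its own waiting state, with unknown parameter $\theta_s$. The second leads to a common waiting state with parameter $0$.

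All other rewards are zero, and $\rho$ is uniform on the decision states. There are at most $3M+4N^3+1$ pairs, so we can take $D/6\le M\le D$. All tasks have the same kernel.

Draw the $\theta_s$ independently from $\mathcal N(0,\eta^2\mathrm{Id})$, where

$$\eta^2\le\eta_0^2:=\frac{c_0Hm}{nN\min\{B,m\}}$$

and $c_0$ is a small absolute constant.

A waiting state has $\gamma/(1+\gamma)$ times the mean value of its exits. In task $i$, the advantage of the first action over the second at $s$ is thus

$$\frac{\gamma^2H}{2(1+\gamma)}X_{i,s},\qquad X_{i,s}=\mathbb E_{\mu'}\big[\chi(\langle\theta_s,\psi\rangle)f_i\big].$$

The coefficient is at least $H/12$. Since $|\chi(t)-t|\le|t|\,\mathbb I\{|t|>1/4\}$, a Gaussian tail integral gives

$$\mathbb E|X_{i,s}-\langle u_i,\theta_s\rangle|\le R_0:=\eta\sqrt m\,e^{-1/(32\eta^2m)}.$$

Let $g_{i,s}\in[-1,1]$ be the probability that $\hat\pi_i$ gives to the first action at $s$, minus that of the second. Then $e_i\ge\frac{H}{24M}\sum_s(|X_{i,s}|-g_{i,s}X_{i,s})$. Averaging over the prior as well,

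$$\mathbb Ee_i\ge\frac H{24}\Big(\sqrt{\tfrac2\pi}\,\eta\|u_i\|_2-\frac1M\sum_s\mathbb E\big[g_{i,s}\langle u_i,\theta_s\rangle\big]-2R_0\Big).\tag{6}$$

*Step 3: the information on the board.* Let $\Omega$ consist of all random coins and all data, except the exit signs at the waiting states with unknown parameters. Its law does not depend on $\theta=(\theta_s)_s$. Condition on $\theta$ and $\Omega$.

Let $S_j=(S_{j,s})_s$ be the gradient in $\theta$ of the log-likelihood of the signs held by task $j$. A sign $z$ with label $f$ adds to $S_{j,s}$ the term

$$\frac{z\chi'(t)}{1+z\chi(t)}\,\psi(f),\qquad t=\langle\theta_s,\psi(f)\rangle .$$

The scalar factors are independent, centered, and bounded by $2$. By Hoeffding's lemma, $\mathbb Ee^{\langle u,S_j\rangle}\le e^{v\|u\|_2^2/2}$ for all $u$, where

$$v=4\max_{j,s}\Big\|\sum_{\text{exits of task }j\text{ at }s}\psi\psi^\top\Big\|.$$

The protocol is now deterministic. The event that the transcript equals $\tau$ is therefore an intersection $\bigcap_jE_{j,\tau}$, where $E_{j,\tau}$ depends only on the signs of task $j$. In particular, the tasks' signs remain independent given $\tau$.

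Put $T_j=\mathbb E[S_j|\tau]$. Jensen's inequality gives $e^{\langle u,T_j\rangle}\le e^{v\|u\|_2^2/2}/\Pr(E_{j,\tau})$. Optimizing over $u$ yields $\|T_j\|_2^2\le2v\log(1/\Pr(E_{j,\tau}))$. Summing over $j$,

$$\sum_j\|T_j\|_2^2\le2v\log\frac1{\Pr(\tau)} .$$

The transcript has entropy at most $NBD\log2$. Hence the matrices $\mathcal I_s=\sum_j\mathbb E\,T_{j,s}T_{j,s}^\top$ satisfy

$$\sum_s\operatorname{tr}\mathcal I_s\le2vNBD,\qquad\mathcal I_s\preceq Nv\,\mathrm{Id}.$$

The second bound holds because $S_j$ has covariance at most $v\,\mathrm{Id}$.

Let $\bar v$ and $\bar{\mathcal I}$ be the averages of $v$ and $\mathcal I_s$ over $\Omega$, $\theta$ and $s$. Proposition 3 with $R=m$ and Jensen's inequality give $\bar v\le4m\log(NMm)+16n/H$. Since $n\ge HN\iota$ and $m\le N$, we obtain

$$m\bar v+\operatorname{tr}\bar{\mathcal I}\le C\,\frac nH\,N\min\{B,m\}.\tag{7}$$

*Step 4: from information to loss.* Gaussian integration by parts gives

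$$\mathbb E\big[g_{i,s}\langle u_i,\theta_s\rangle\big]=\eta^2\,\mathbb E\Big[g_{i,s}\Big\langle u_i,\sum_jS_{j,s}\Big\rangle\Big].$$

Given $\Omega$, the decision $g_{i,s}$ depends only on $\tau$ and the signs of task $i$. We may therefore replace $S_{j,s}$ by $T_{j,s}$ for every $j\ne i$. The resulting $N$ terms are uncorrelated, because the scores are centered and are independent both with and without conditioning on $\tau$. By the Cauchy–Schwarz inequality,

$$\frac1M\sum_s\mathbb E\big[g_{i,s}\langle u_i,\theta_s\rangle\big]\le\eta^2\sqrt{u_i^\top(\bar v\,\mathrm{Id}+\bar{\mathcal I})u_i}.\tag{8}$$

Let $\bar u=\sqrt{m\lambda/N}$ be the root mean square of the norms $\|u_i\|_2$. By (7) and $\sum_iu_iu_i^\top=\lambda\,\mathrm{Id}$, the right side of (8) has root mean square over $i$ at most

$$C\sqrt{c_0}\,(\eta/\eta_0)\,\eta\bar u.$$

Also, $\eta^2m\le c_0/\iota$ and $\bar u^2\ge1/m$. For small $c_0$, this gives $R_0\le\eta\bar u/(100\sqrt N)$.

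Take $\eta=\eta_0$. By (6) and the triangle inequality in $\ell_2$,

$$\frac1N\sum_i\mathbb Ee_i^2\ge\frac1N\sum_i(\mathbb Ee_i)^2\ge cH^2\eta_0^2\bar u^2=cc_0\Gamma^2 .$$

For the average loss, put $\vartheta=\sum_i\|u_i\|_2/(N\bar u)$. Since $\|u_i\|_2\le\sqrt\lambda$, we have $\sqrt{m/N}\le\vartheta\le1$. For the point mass at $\mathbf 1$, we have $\vartheta=1$. Taking $\eta=\vartheta\eta_0$ and averaging (6) over $i$ gives $\frac1N\sum_i\mathbb Ee_i\ge c\vartheta^2\Gamma$.

In both cases, the supremum over kernels is at least the average under the prior. ∎
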